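# Multiwinner Voting with Convex Preferences: Query Bounds from the Helly Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an election has too many candidates for complete approval ballots, spatial structure can make it possible to elect a provably proportional committee after a few questions per voter. This is known for voters who approve intervals or axis-aligned boxes. We ask whether it remains possible when each voter approves an *arbitrary convex region* of a $d$-dimensional issue space. For algorithms that never err, we show that the answer is decided by the *Helly number* $h$ of the candidate set. Given $m$ distinguishable candidates and $\Omega(k^4\log m)$ voters, we find, on every profile, a size-$k$ committee that is in the core and satisfies EJR+, using $\mathcal O_{d,h}(k^{4h})$ yes/no queries per voter in expectation. A second algorithm has cost polynomial in $h$ for fixed $d$ and $k$. Neither cost otherwise depends on $m$. Conversely, on every finite candidate set and for $k\ge2$, even JR needs $h/(64k)-1$ queries per voter in large electorates. If every point of the issue space is a candidate and regions are polyhedra of bounded precision, with any number of facets, then the optimal cost is $k^{\Theta(d)}$ for fixed $d\geq 3$ and sufficiently large $k$, precision and electorate.

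## 1 Introduction

In some committee elections the candidates cannot all be shown to a voter. A deliberation platform may have to summarise thousands of statements. A budgeting process may treat every combination of spending levels as a possible plan. Proportionality axioms such as EJR+ [6] and the core [2] nevertheless quantify over all candidates, since any one of them could unite a neglected group.

Springham, Elkind, de Keijzer and Polukarov [23] showed that geometry can resolve this tension. Their voters are independent draws from a distribution over axis-aligned boxes in $[0,1]^d$. In large electorates, their algorithm always returns an EJR+ committee of size $k$ and asks $\mathcal O(d\log dk)$ queries per voter in expectation, whatever the number $m$ of candidates. They leave open general convex regions, the core, and lower bounds.

Convexity is a much weaker assumption. It says only that a voter who accepts two positions also accepts the compromises between them, so she may trade one issue against another. It also removes the basis of the known algorithms. A box has $2d$ parameters, each of which can be located approximately. A convex region can contain any subset of the candidates on a circle, so a few answers cannot describe it even approximately. Hence our question: *when can proportionality be certified from a few queries per voter if preferences are only known to be convex?*

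The answer depends on one parameter of the candidate set, its Helly number $h$. For a finite set, $h$ is the largest number of candidates in convex position whose convex hull contains no further candidate. Thus $h$ is small when compromises are themselves on the ballot. It is at most $d+1$ if the candidates fill a convex set, and at most $2^d$ if they form a grid, however fine.

**Our results and techniques.** All results concern randomised algorithms that never return an invalid committee. We count queries and make no claim about running time.

- **The core at a cost independent of $m$ (Sections 3 and 4).** Suppose that $k\geq2$ and there are $\Omega(k^4\log m)$ voters. On every profile of convex regions we find a committee that is in the core and satisfies EJR+, with $\mathcal O_{d,h}(k^{4h})$ yes/no queries per voter in expectation. Alternatively, $k^{\mathcal O(d\log h+d^3\log^2(d+1))}$ queries suffice, each of the form *"would you accept some compromise among these candidates?"*
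- **Lower bounds (Section 5).** In large electorates, JR needs $h/(64k)-1$ yes/no queries per voter on every finite candidate set. For $d\ge 3$ and large $k$ it needs $\Omega_d(k^{\lfloor (d-1)/2\rfloor})$ even on a fine grid or the whole cube. So the logarithmic dependence on $k$ enjoyed by boxes does not extend to convex regions.
- **A characterisation (Section 6).** For fixed $d$ and $k\geq 2$, a class of finite candidate sets allows a bounded number of queries per voter in large electorates if and only if its Helly numbers are bounded. The criterion is the same for JR, EJR+ and the core. If compromises between listed candidates may be elected, then $\mathcal O_d(k^{4d+4})$ queries suffice for every list, again in large electorates.

The main idea is to give up on estimating each candidate's support. A voter reports a coarse superset of her ballot, which may contain far more candidates than she approves. We charge this excess to *other* candidates whom she does approve, using a distribution over candidates that is fixed before she answers. If some candidate then looks popular in the coarse reports, a candidate drawn from these distributions is likely to be almost as popular in truth. We therefore obtain either a certificate for the current committee or a way to improve it.

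**Related work.** The closest work is [23] and its one-dimensional predecessor [22]. For boxes, the bound of [23] is much smaller than ours, uses simpler queries, and holds for every candidate set. Our results cover all convex regions, need no distribution over voters, and reach the core. The plan of certifying a committee from outer approximations of the ballots comes from these two papers. Our lower bounds do not address the conjecture in [23] about boxes.

For unrestricted ballots, Halpern et al. [14] and Brill and Peters [6] simulate proportional rules by showing small sets of candidates to sampled voters. These algorithms may err, and the number of voters they consult grows at least linearly in $m$. Like [14], we drive a local search with queries. Kehne [18] studies sampled complete ballots, Connor [9] studies feedback in the form of violations, and Fish et al. [11] access a huge candidate space through generative oracles. Becker, Greger and Peters [4] recently proved that the core is non-empty. We use their certificate and their potential function as black boxes.

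Geometrically, our charging inequality is related to weak $\varepsilon$-nets [1] and has the form of the one-sided approximants of Bukh and Nivasch [7]. The difference is that we must control a superset of the convex set that the voter can describe briefly. Our first construction recurses on Helly centres and halfspaces, as Moran and Yehudayoff [20] do for weak nets. Our second uses the halfspace containers of Braverman, Kol, Moran and Saxena [5]. The lower bounds use the rectangle method of communication complexity, applied to voting in [8].

**Outline.** Section 2 collects definitions and known facts. Section 3 presents the model and a framework that needs one exchangeable module. Section 4 builds two such modules, and Section 5 proves the lower bounds. Section 6 derives the end-to-end results, and Section 7 lists open problems.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$ and $x_+=\max\{x,0\}$. All measures on $\mathbb R^d$ are non-negative and finitely supported, and $|\sigma|$ is the total mass of $\sigma$. Subscripts in $\mathcal O_d$ and $\Omega_d$ list the parameters on which the constant may depend.

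**Definition 1 (Elections and axioms).** An election has a set $V$ of $n$ voters, a candidate set $C$, a committee size $k$ with $2\le k<|C|$, and a ballot $A(v)\subseteq C$ for each voter. A committee $W\subseteq C$ of size $k$

- satisfies *JR* if no candidate is approved by $n/k$ or more voters who approve no member of $W$;
- satisfies *EJR+* if, for all $c\in C\setminus W$ and $\ell\in[k]$, fewer than $n\ell/k$ voters have both $c\in A(v)$ and $|A(v)\cap W|<\ell$;
- is in the *core* if, for every finite non-empty $T\subseteq C$, fewer than $n|T|/k$ voters have $|A(v)\cap T|>|A(v)\cap W|$.

Each of the last two properties implies JR.

**Definition 2 (Payment system [4]).** A payment system for $W$ with *cap* $q$ gives each voter a reserve $r_v$ and payments $0\le p_{vc}\le r_v$ for $c\in A(v)\cap W$. It must satisfy $r_v+\sum_c p_{vc}=1$ for each voter and $\sum_v p_{vc}\le q$ for each $c\in W$. The *score* of a candidate is
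$$s(c)=\frac1n\sum_{v:\,c\in A(v)}r_v .$$

**Fact 3 ([4, Theorem 3.2 and Proposition 3.3]).** If $W$ has a payment system with cap $n/k$ in which $s(c)<1/k$ for all $c\notin W$, then $W$ is in the core and satisfies EJR+.

A violation involves finitely many candidates, so this also holds for infinite $C$.

**Fact 4 ([4, Theorems 6.2 and 6.3]; see also [21, Section 2]).** Let $q$ be rational with $n/(k+1)<q\le n/k$. Every committee $W$ has a *harmonic entropy* $\Psi(W)\in[0,n(1+\ln k)]$ and an *optimal* payment system with cap $q$, both computable from the sets $A(v)\cap W$, with the following property. If $c\notin W$ has $s(c)\ge q/n$ in this system, then some committee $W'\subset W\cup\{c\}$ has $\Psi(W')\geq\Psi(W)+q-n/(k+1)$.

**Fact 5 (Hoeffding [15] and Chernoff bounds).** Let $Y$ be the mean of $j$ values in $[0,1]$, drawn either independently or without replacement from a list. Then $\mathbb E e^{\theta(Y-\mathbb EY)}\le e^{\theta^2/(8j)}$ for all $\theta$. Consequently $\Pr[Y-\mathbb EY\ge\delta]\le e^{-2j\delta^2}$, and the maximum of at most $m$ such deviations $Y-\mathbb EY$ has expectation at most $\sqrt{\ln m/(2j)}$. A binomial variable with mean $x$ exceeds $2x$ with probability at most $e^{-x/3}$.

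**Definition 6 (Helly number).** The Helly number of $C\subseteq\mathbb R^d$ is the least $h$ such that every finite family of convex sets with no common point in $C$ has a subfamily of at most $h$ sets with no common point in $C$.

Helly's theorem gives $h\le d+1$ for convex $C$. Doignon's theorem [10] gives $h\le 2^d$ for the points of a lattice in a convex set. For finite $C$, the number $h$ equals the largest number of vertices of a polytope whose vertices are its only points in $C$ [16]. For example, $m$ uniformly random points in a square have $h=\Theta(\log m/\log\log m)$ with high probability [3].

## 3 The Model and the Verification Framework

**Definition 7 (Convex domain).** A convex domain consists of a compact candidate set $C\subset\mathbb R^d$ with finite Helly number $h$ and a family $\mathcal K$ of closed convex sets. Two candidates are *twins* if they lie in the same members of $\mathcal K$. We require the number $m$ of twin classes to be finite. Each voter has a private region $A^*(v)\in\mathcal K$, and her ballot is $A(v)=A^*(v)\cap C$.

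The main example is a finite set $C$ with $\mathcal K$ the family of all closed convex sets, where $m=|C|$. Twins allow us to treat continuous candidate spaces as well. The algorithm knows the domain and nothing about the profile.

**Definition 8 (Queries).** A *yes/no query* asks one voter for the value of any predicate of her region. For a finite set $S\subseteq C$, the query $\mathrm{Meet}(v,S)$ asks whether $A^*(v)$ intersects $\operatorname{conv}S$. A voter's *load* is the number of queries she answers. An algorithm is *zero-error* for an axiom if, on every profile, it halts with probability one and its output always satisfies the axiom.

For $|S|=1$, Meet is an ordinary approval query. Our upper bounds hold for the expected *maximum* load, and our lower bounds for the expected *average* load.

A *piece* is a non-empty intersection $X$ of $C$ with a convex set, so that $C\cap\operatorname{conv}X=X$. For each piece we fix a set $X_0\subseteq X$ containing one point from each twin class that meets $X$. Then $|X_0|\le m$.

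**Definition 9 (Module).** A module with error $\varepsilon$ and load $\lambda$ receives a piece $X$ and a probability distribution $\mu$ on $X_0$. Before asking anything, it fixes a probability distribution $\nu$ on $X$. It then asks a voter $v$ at most $\lambda$ queries and returns a set $\hat A(v)\subseteq X_0$. For every possible region $A^*(v)\in\mathcal K$ it must guarantee:

- *containment* (PC): $A(v)\cap X_0\subseteq\hat A(v)$;
- *domination* (PD): $\mu(\hat A(v))\le\nu(A(v))+\varepsilon$.

In words, a voter's report can be large under $\mu$ only if her true ballot is large under $\nu$. With $\nu=\mu$ this would amount to learning the ballot approximately. The freedom to choose another $\nu$ is what makes a small load possible.

### 3.1 Verification framework

We fix a module with error $\varepsilon$, where
$$\varepsilon=\frac1{16k(k+1)},\qquad q=\frac n{k+1}+8\varepsilon n=\frac nk-8\varepsilon n .$$

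The subroutine $\mathtt{verify}(X,r)$ takes a piece and a vector of reserves, and performs the following *pass*.

1. **Query.** Order the voters uniformly at random as $v_1,\dots,v_n$. For $t=1,\dots,n$, run the module on $v_t$ with
$$\mu_t(c)\ \propto\ \exp\Big(\varepsilon\sum_{j<t}g_j(c)\Big),\qquad\text{where } g_j(c)=r_{v_j}\mathbb 1[c\in\hat A(v_j)].$$
Let $\nu_t$ be the distribution that the module fixes for $\mu_t$.
2. **Bound.** Set $U=\max_{c\in X_0}\frac1n\sum_{t}g_t(c)$.
3. **Draw a challenger.** Choose $t\in[n]$ uniformly and draw $c^*$ from $\nu_t$. Ask every voter whether she approves $c^*$, which reveals $s(c^*)$.
4. **Compare.** If $U\le s(c^*)+8\varepsilon$, return $c^*$. Otherwise start a new, independent pass.

Step 1 is the multiplicative weights method [13]. The full framework starts from any committee $W$, asks all voters about its members, and repeats the following *round*.

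1. **Price.** Compute an optimal payment system for $W$ with cap $q$, and let $r$ be its reserves.
2. **Cut.** The members of $W$ cut the lexicographic order of $\mathbb R^d$ into $k+1$ open intervals, each of which is convex. These partition $C\setminus W$ into at most $k+1$ pieces.
3. **Verify or swap.** Call $\mathtt{verify}(X,r)$ on each piece. If some returned candidate has score at least $q/n$, replace $W$ by a committee $W'$ as in Fact 4. Otherwise output $W$.

Every voter has been asked about every member of $W\cup\{c^*\}$, so prices and swaps need no further queries.

**Theorem 10 (Correctness).** Any committee output by the framework is in the core and satisfies EJR+.

*Proof.* By (PC), in every pass $s(c)\le U$ for all $c\in X_0$. Twins have equal scores, so this holds for all $c\in X$. In the final round, every $c\notin W$ therefore has
$$s(c)\le s(c^*)+8\varepsilon<q/n+8\varepsilon=1/k,$$
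where $c^*$ is the candidate returned for the piece containing $c$. Since $q\le n/k$, Fact 3 applies. ∎

Correctness used only (PC). Property (PD) ensures that passes succeed.

**Lemma 11 (One pass).** If $n\ge\varepsilon^{-2}\ln m$, each pass returns a candidate with probability at least $1/2$.

*Proof.* Let $\Phi_t=\sum_{c\in X_0}\exp(\varepsilon\sum_{j\le t}g_j(c))$. Fact 5, applied to a single draw from $\mu_t$, gives
$$\ln(\Phi_t/\Phi_{t-1})\le\varepsilon\, r_{v_t}\mu_t(\hat A(v_t))+\varepsilon^2/8 .$$
We sum over $t$ and use $\Phi_0\le m$, $\Phi_n\ge e^{\varepsilon nU}$ and (PD). This yields
$$U\le\frac1n\sum_t r_{v_t}\nu_t(A(v_t))+\varepsilon+\frac{\ln m}{\varepsilon n}+\frac\varepsilon8. \tag{1}$$

Let $s_t(c)$ be the mean of $r_v\mathbb 1[c\in A(v)]$ over the voters $v_t,\dots,v_n$, and let $\delta_t=\max_{c\in X_0}(s_t(c)-s(c))$. Given $v_1,\dots,v_{t-1}$, the distribution $\nu_t$ is fixed and $v_t$ is uniform among the remaining voters. The conditional expectation of the $t$-th summand in (1) is therefore
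$$\sum_c\nu_t(c)s_t(c)\le\sum_c\nu_t(c)s(c)+\delta_t .$$

The remaining voters form a uniformly random set of size $n-t+1$. By Fact 5,
$$\frac1n\sum_t\mathbb E\delta_t\le\frac1n\sum_{j=1}^n\sqrt{\frac{\ln m}{2j}}\le\sqrt{\frac{2\ln m}n}\le\sqrt2\,\varepsilon .$$
Taking expectations in (1) now gives $\mathbb E[U-s(c^*)]\le(2+\tfrac18+\sqrt2)\varepsilon<4\varepsilon$. The variable $U-s(c^*)$ is non-negative because $c^*\in X$. By Markov's inequality it exceeds $8\varepsilon$ with probability at most $1/2$. ∎

**Theorem 12 (Query efficiency).** If $n\ge256k^2(k+1)^2\ln m$ and the module has load $\lambda\geq1$, then on every profile the framework has expected maximum load $\mathcal O(\lambda k^3\log k)$.

*Proof.* Each swap raises $\Psi$ by at least $8\varepsilon n$, so there are $\mathcal O(k^2\log k)$ rounds. A round makes at most $k+1$ calls to $\mathtt{verify}$. By Lemma 11, each call takes at most two passes in expectation, whatever happened before. A pass asks each voter at most $\lambda+1$ queries. ∎

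## 4 Elicitation Modules

We give two modules. The first uses only Meet queries and depends mildly on $h$. The second uses general yes/no queries and has a smaller exponent when $h$ is comparable to $d$. Throughout, we fix a piece $X$, a distribution $\mu$ on $X_0$ and an error $\varepsilon\in(0,1/2]$. We write $D=d+1$.

### 4.1 The tree module

We repeatedly divide $\mu$ into smaller measures and attach central candidates to each. A voter who approves the centres contributes to $\nu(A(v))$. A voter who rejects them is separated from a fixed fraction of the mass, which we can remove from her report.

**Lemma 13 (Centres).** For every non-zero measure $\sigma$ on $X_0$ there are a candidate $o\in X$ and a measure $\sigma'\le\sigma$ with $|\sigma'|\ge|\sigma|/h$ such that every closed halfspace $H$ with $o\notin H$ has $\sigma'(H)\le(1-1/D)|\sigma'|$.

*Proof.* Call $S\subseteq\operatorname{supp}\sigma$ *heavy* if $\sigma(S)>(1-1/h)|\sigma|$. Any $h$ heavy sets share a point, and this point is a candidate. Hence the convex hulls of all heavy sets share a candidate $o$. The support itself is heavy, so $o\in C\cap\operatorname{conv}X=X$.

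Start with $\sigma'=0$. While $o$ lies in the convex hull of the support of $\sigma-\sigma'$, use Carathéodory's theorem to choose at most $D$ points of that support whose hull contains $o$. Move the same mass from each chosen point into $\sigma'$, as much as possible. Every step shrinks the support of $\sigma-\sigma'$, so the process ends. The final support is not heavy, which gives $|\sigma'|\ge|\sigma|/h$.

A halfspace that misses $o$ misses at least one chosen point in every step. It therefore misses at least a $1/D$ fraction of $\sigma'$. ∎

A halfspace *splits* a set if it contains some but not all of its points.

**Lemma 14 (Splitting).** The support of any measure $\sigma$ on $\mathbb R^d$ can be partitioned into at most $b_d=2^{\mathcal O(D^2\log^2D)}$ parts so that the parts split by any one closed halfspace have total mass at most $|\sigma|/(2D)$.

Partitions of this kind are standard for fixed $d$. Appendix A proves the stated dependence on $d$.

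For a closed convex set $K$, call a measure *live* if $K$ intersects the convex hull of its support, and *dead* otherwise. Let $\rho=1/(4D)$.

**Lemma 15 (One level).** Every non-zero measure $\sigma$ on $X_0$ can be written as a sum of at most $hb_d+1$ non-zero measures, its *children*, and assigned a probability distribution $\nu_\sigma$ on $X$, so that the following holds. For every closed convex $K$, the live children have total mass at most
$$\big(1-\rho+\rho\,\nu_\sigma(K)\big)\,|\sigma| .$$

*Proof.* Apply Lemma 13 to $\sigma$, then to what remains, and so on, $h$ times or until nothing remains. This gives $\sigma=\sigma_0+\sigma_1+\dots+\sigma_j$ with $j\le h$. Each $\sigma_i$ with $i\ge1$ has a centre $o_i$, and $|\sigma_0|\le(1-1/h)^h|\sigma|\le|\sigma|/2$.

The children are $\sigma_0$, if it is non-zero, and the restrictions of each other $\sigma_i$ to its parts from Lemma 14. Let $\nu_\sigma$ choose $o_i$ with probability proportional to $|\sigma_i|$.

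Suppose $o_i\notin K$, and take a closed halfspace $H\supseteq K$ with $o_i\notin H$. At least $|\sigma_i|/D$ of the mass of $\sigma_i$ lies outside $H$, and at most $|\sigma_i|/(2D)$ lies in split parts. So parts of total mass at least $|\sigma_i|/(2D)$ lie entirely outside $H$. Their convex hulls do too, so they are dead. Summing over all $i$ with $o_i\notin K$, the dead children have mass at least
$$\frac1{2D}\,(1-\nu_\sigma(K))\sum_{i\ge1}|\sigma_i|\ \ge\ \rho\,(1-\nu_\sigma(K))\,|\sigma|. \qquad ∎$$

**Theorem 16 (Tree module).** Every convex domain has a module with error $\varepsilon$ that asks $(1/\varepsilon)^{\mathcal O(D\log h+D^3\log^2D)}$ Meet queries.

*Proof.* Grow a tree with root $\mu$ and depth $L=\lceil\rho^{-1}\ln(1/\varepsilon)\rceil$ by applying Lemma 15 at each node. The nodes at any one depth sum to $\mu$. Ask $\mathrm{Meet}(v,\operatorname{supp}\sigma)$ for every leaf $\sigma$. This takes at most $(hb_d+1)^L$ queries, which is the claimed load.

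Let $K=A^*(v)$, and let $\hat A(v)$ be $X_0$ minus the supports of the dead leaves. Then (PC) holds.

For (PD), let $x_j$ be the total mass of the live nodes at depth $j$. Let $\nu^{(j)}=\sum|\sigma|\,\nu_\sigma$, where the sum is over *all* nodes at depth $j$. This is a probability distribution that does not depend on $K$. Children of dead nodes are dead, so Lemma 15 gives
$$x_{j+1}\le(1-\rho)x_j+\rho\,\nu^{(j)}(K).$$
Unrolling the recurrence,
$$\mu(\hat A(v))\le x_L\le(1-\rho)^L+\sum_{j<L}\rho(1-\rho)^{L-1-j}\,\nu^{(j)}(K).$$
The first term is at most $\varepsilon$, and the coefficients in the sum add up to less than one. Scaling them to add up to one defines a mixture $\nu$ of the $\nu^{(j)}$ that satisfies (PD). ∎

### 4.2 The polyhedron module

In the second module, the voter encloses her ballot in a polyhedron with few facets and describes each facet approximately. The following fact provides the descriptions.

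**Fact 17 (Containers [5, Theorem 2.6]).** Let $\mu$ be a probability distribution on a finite set $Y\subset\mathbb R^d$, and let $\eta\in(0,1/2]$. There is a family of $(d/\eta)^{\mathcal O(d)}$ subsets of $Y$ such that, for every closed halfspace $H$, some member $F$ has $H\cap Y\subseteq F$ and $\mu(F\setminus H)\le\eta$.

The result in [5] is for uniform $\mu$. Appendix B gives the routine extension to weights.

For $K\in\mathcal K$, call the polytope $\operatorname{conv}(K\cap X_0)$ a *trace*. There are finitely many traces. If a candidate $c$ lies in the trace of $K$, then $c\in K\cap X$, so its twin in $X_0$ lies in the same trace.

**Lemma 18 (Few facets).** Let $K_1,\dots,K_N$ be traces. There are sets $P_i\supseteq K_i$, each an intersection of at most $hN^{h-1}$ closed halfspaces, with the following property for every $J\subseteq[N]$. If the $P_i$ with $i\in J$ share a candidate, then so do the $K_i$ with $i\in J$.

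*Proof.* Write each $K_i$ as a finite intersection of closed halfspaces. Consider a set $I\subseteq[N]$ of at most $h$ indices whose traces share no candidate. Among the halfspaces describing these traces, some $h$ or fewer share no candidate. Assign each of them to an index $i\in I$ in whose description it occurs.

Do this for every such $I$, and let $P_i$ be the intersection of the halfspaces assigned to $i$. An index lies in at most $N^{h-1}$ sets $I$, which gives the bound.

If the traces indexed by $J$ share no candidate, then $J$ contains one of these sets $I$. By construction, the $P_i$ with $i\in I$ share no candidate. ∎

The next lemma says that a small sample does not greatly overstate the largest approval frequency. It may still greatly overstate the frequency of individual candidates. The proof uses the lexicographic-minimum argument familiar from the fractional Helly theorem [19, Section 8.1].

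**Lemma 19 (Sample depth).** There is $N=\mathcal O(h\varepsilon^{-2}\log(h/\varepsilon))$, depending only on $h$ and $\varepsilon$, with the following property. Draw traces $K_1,\dots,K_N$ independently from any distribution $\pi$, and let $\Delta$ be the largest number of them that share a candidate. Then
$$\mathbb E\Delta\le(p^*+\varepsilon/2)N,\qquad\text{where } p^*=\max_{c\in X_0}\Pr_{K\sim\pi}[c\in K].$$

*Proof.* Choose $N$ of the stated order so that $h/N\le\varepsilon/8$ and $(N+1)^he^{-N\varepsilon^2/32}\le\varepsilon/4$. For $I\subseteq[N]$, let $c_I$ be the lexicographically least point of the compact set $C\cap\bigcap_{i\in I}K_i$, whenever that set is non-empty.

Let $J$ index $\Delta$ traces that share a candidate. These traces, together with the convex set of points lexicographically below $c_J$, share no candidate. Some $h$ or fewer of these sets already share none. The last set must be among them, since all the others contain $c_J$. Hence $c_J=c_I$ for some $I\subseteq J$ with $|I|<h$, and so
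$$\Delta\le h+\max_{|I|<h}\big|\{i\notin I:c_I\in K_i\}\big| .$$

Fix $I$ and condition on the traces it indexes. By the observation about twins above, each other trace contains $c_I$ with probability at most $p^*$, independently. By Fact 5, the count for $I$ exceeds $(p^*+\varepsilon/8)N$ with probability at most $e^{-N\varepsilon^2/32}$.

There are at most $(N+1)^h$ sets $I$. So $\Delta\le(p^*+\varepsilon/4)N$ except with probability at most $\varepsilon/4$. Since $\Delta\le N$ always holds, the bound follows. ∎

**Theorem 20 (Polyhedron module).** Every convex domain has a module with error $\varepsilon$ that asks $\mathcal O_{d,h}\big(\varepsilon^{-2(h-1)}\log^h(1/\varepsilon)\big)$ yes/no queries.

*Proof.* Take $N$ from Lemma 19 and put $M=hN^{h-1}$. For a trace $K$, let $f(K)$ be the least value of $\mu(P)$ over all intersections $P\supseteq K$ of at most $M$ closed halfspaces.

*Finding $\nu$.* Let $\pi$ be any distribution on traces. Draw $N$ traces from $\pi$ and enlarge them by Lemma 18. No candidate lies in more than $\Delta$ of the sets $P_i$, so
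$$\sum_if(K_i)\le\sum_i\mu(P_i)\le\Delta .$$
By Lemma 19, $\mathbb E_\pi f(K)\le p^*+\varepsilon/2$. That is, for every $\pi$ there is a candidate $c\in X_0$ with $\mathbb E_{\pi}\big[\mathbb 1[c\in K]-f(K)\big]\ge-\varepsilon/2$. The minimax theorem for finite games now gives a single distribution $\nu$ on $X_0$ with
$$f(K)\le\nu(K)+\varepsilon/2\qquad\text{for every trace }K.$$

*Querying.* Fix the containers of Fact 17 for $\mu$ and $\eta=\varepsilon/(2M)$. For each trace $K$, fix halfspaces attaining $f(K)$ and a container for each of them. The voter names, bit by bit, the containers belonging to her trace $K$. Let $\hat A(v)$ be their intersection within $X_0$. Then (PC) holds, and
$$\mu(\hat A(v))\le f(K)+M\eta\le\nu(A(v))+\varepsilon .$$
The load is $\mathcal O(Md\log(dM/\varepsilon))$, which is of the claimed order. ∎

## 5 Lower Bounds

A zero-error algorithm must establish, for every candidate, that few unrepresented voters approve it. On a random profile, every disapproval that it establishes costs information.

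Consider random profiles of the following form. Voter $v$ has a finite set $C_v\subseteq C$, no point of which is in the convex hull of the others. She selects each point of $C_v$ with probability $p$, and her region is the convex hull of the selected points. All selections are independent. She thus approves a point of $C_v$ exactly when she selects it. Let $u_c(W)$ be the number of voters with $c\in C_v$ who approve no member of $W$.

**Lemma 21 (Cost of a certificate).** Suppose that, with probability at least $1/2$, every committee $W$ has $\sum_c(u_c(W)-n/k)_+\ge Z$. Then every zero-error JR algorithm makes at least $pZ/2-n$ yes/no queries in expectation on the random profile.

*Proof.* Fix the algorithm's random bits. For almost every choice, it halts on all of the finitely many possible profiles. After it outputs $W$, ask each voter whether she approves a member of $W$. Let $\tau$ be the full sequence of answers.

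Each query concerns one voter, so the profiles that produce $\tau$ form a product set $\prod_v\mathcal S_v$. Say that $\tau$ *excludes* a pair $(v,c)$ with $c\in C_v$ if no region in $\mathcal S_v$ contains $c$. If $\tau$ excludes $e(\tau)$ pairs, then $\Pr[\tau]\le(1-p)^{e(\tau)}\le2^{-pe(\tau)}$.

Fix $c$, and consider the voters counted by $u_c(W)$ whose pair with $c$ is not excluded. Give each of them a region in $\mathcal S_v$ that contains $c$. The answers do not change, so the output is still $W$ and these voters are still unrepresented. By JR, there are fewer than $n/k$ of them. Hence $e(\tau)\ge\sum_c(u_c(W)-n/k)_+$.

The possible answer sequences form a prefix-free code. Their expected length is therefore at least their entropy, which is
$$\mathbb E\log_2(1/\Pr[\tau])\ge p\,\mathbb Ee(\tau)\ge pZ/2 .$$
It remains to subtract the $n$ added queries and average over the random bits. ∎

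**Theorem 22 (The Helly number is a lower bound).** Let $C$ be finite with Helly number $h$, let all closed convex regions be allowed, and let $n\ge24k\ln(2h)$. Every zero-error JR algorithm has expected average load at least $h/(64k)-1$ on some profile.

*Proof.* By minimality of $h$, there are convex sets $R_1,\dots,R_h$ that share no candidate, and candidates $c_1,\dots,c_h$ such that $c_i$ lies in all of these sets except $R_i$. Let $C_v=\{c_1,\dots,c_h\}$ for every voter, and let $p=1/(8k)$.

A voter who does not select $c_j$ has her region inside $R_j$. In particular, $c_j$ is not in the hull of the other points. Every candidate misses some $R_j$, and is then approved only by voters who select $c_j$.

By Fact 5, with probability at least $1-he^{-pn/3}\ge1/2$, no $c_j$ is selected by more than $2pn$ voters. In that case any committee represents at most $2pnk=n/4$ voters. Since $k\ge2$, we get $u_{c_i}(W)-n/k\ge n/4$ for every $i$. Apply Lemma 21 with $Z=hn/4$. ∎

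The second bound applies even when $h=d+1$. It uses convex bodies that touch in many places, obtained from the polynomials that show cyclic polytopes to be neighbourly [19, Chapter 5].

**Theorem 23 (The exponent grows with the dimension).** Fix $d\ge3$. For every sufficiently large $k$ there is a finite set $Y\subset\mathbb Z^d$ with the following property. Suppose that $C$ contains a scaled and translated copy of $Y$, and that $\mathcal K$ contains the convex hulls of all subsets of this copy. Then, for all sufficiently large $n$, every zero-error JR algorithm has expected average load $\Omega_d(k^{\lfloor(d-1)/2\rfloor})$ on some profile.

*Proof.* Let $t=\lfloor(d+1)/2\rfloor$ and $a=k(t-1)+\lfloor k/2\rfloor$.

*The points.* For each $t$-element set $S\subseteq[a]$, let $f_S(x)=\prod_{i\in S}(x-i)^2$. Let $z_S\in\mathbb Z^d$ list the coefficients of $x,x^2,\dots,x^{2t-1}$ in $f_S$, followed by a zero if $d$ is even. Let $Y$ be the set of these points, which we identify with its copy in $C$. Put $B_i=\operatorname{conv}\{z_S:i\in S\}$.

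A point $z\in B_i$ comes from a convex combination $f$ of the polynomials $f_S$ with $i\in S$. This $f$ is monic of degree $2t$, non-negative, and zero at $i$. The point $z$ determines $f$ up to its constant term, and $\min f=0$ determines that term. So $f$ depends only on $z$, and not on $i$. All real roots of $f$ have even multiplicity, so if $f$ vanishes on a $t$-element set $S$, then $f=f_S$. We obtain three consequences.

1. A point outside $Y$ lies in at most $t-1$ of the sets $B_i$.
2. The point $z_S$ lies in $B_i$ only if $i\in S$.
3. For $i\in S$, the point $z_S$ is not a convex combination of the other points $z_{S'}$ with $i\in S'$. Indeed, each $f_{S'}$ with positive weight would have to vanish on $S$.

*The voters.* Form $a$ clusters of $g=\lfloor n/a\rfloor$ voters. A voter in cluster $i$ has $C_v=\{z_S:i\in S\}$, and leftover voters have $C_v=\varnothing$. Let $p=1/(128t^2)$.

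Take $n$ so large that $g\ge8t$ and that, with probability at least $1/2$, no point $z_S$ has more than $2ptg$ supporters. This is possible by consequence 2 and Fact 5. Assume this event, and let $W$ be any committee.

By consequence 1, the winners outside $Y$ touch at most $k(t-1)$ of the sets $B_i$. So at least $\lfloor k/2\rfloor$ clusters contain no supporter of these winners. The winners in $Y$ have at most $2ptgk=gk/(64t)$ supporters in total. So at most $k/16$ clusters contain more than $g/(4t)$ of those supporters. For $k\ge4$, this leaves at least $k/4$ clusters that each have at least $g-g/(4t)$ unrepresented voters.

For any set $S$ of $t$ such clusters, $u_{z_S}(W)\ge tg-g/4$. On the other hand,
$$n/k\le(t-\tfrac12)(g+1)\le tg-3g/8 .$$
Lemma 21 therefore applies with $Z=\binom{\lceil k/4\rceil}{t}\,g/8$. Since $g\ge n/(2tk)$, the expected average load is at least
$$\frac p{32tk}\binom{\lceil k/4\rceil}t-1=\Omega_d(k^{t-1}),$$
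and $t-1=\lfloor(d-1)/2\rfloor$. ∎

## 6 Putting It Together

Inserting Theorems 16 and 20 into Theorems 10 and 12, with $\varepsilon=\Theta(k^{-2})$, gives our main upper bound.

**Theorem 24 (Main theorem).** Consider a convex domain in $\mathbb R^d$ with Helly number $h$ and $m$ twin classes. Let $k\ge2$ and $n\ge256k^2(k+1)^2\ln m$. There are zero-error algorithms that return a committee that is in the core and satisfies EJR+, and whose expected maximum load on every profile is, respectively,

- (a) $k^{\mathcal O(d\log h+d^3\log^2(d+1))}$ Meet queries;
- (b) $\mathcal O_{d,h}(k^{4h})$ yes/no queries.

Table 1 summarises the consequences.

**Table 1.** Zero-error queries per voter in sufficiently large electorates. Upper bounds give the core and EJR+, and lower bounds hold for JR. The last two lower bounds need $d\ge3$ and sufficiently large $k$, $G$ and $b$.

| Candidates | Regions | Lower bound | Upper bound |
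|---|---|---|---|
| Any finite set | closed convex | $h/(64k)-1$ | $k^{\mathcal O(d\log h+d^3\log^2(d+1))}$ |
| Grid $\{0,\frac1G,\dots,1\}^d$ | closed convex | $\Omega_d(k^{\lfloor(d-1)/2\rfloor})$ | $k^{\mathcal O(d^3\log^2(d+1))}$ |
| Cube $[0,1]^d$ | $b$-bit polyhedra | $\Omega_d(k^{\lfloor(d-1)/2\rfloor})$ | $\mathcal O_d(k^{4d+4})$ |

For fixed $d$ and $k$, the upper bound in the first row is polynomial in $h$. The Helly number thus determines the optimal load on every finite candidate set up to a polynomial.

**Corollary 25 (Characterisation).** Fix $d$ and $k\ge2$. Let $\mathcal C$ be a class of finite subsets of $\mathbb R^d$, each with more than $k$ points, and allow all closed convex regions. The following are equivalent.

1. The Helly numbers of the sets in $\mathcal C$ are bounded.
2. There is a constant $B$ such that, for each $C\in\mathcal C$ and all sufficiently large $n$, some zero-error algorithm for the core and EJR+ has expected maximum load at most $B$ on every profile.
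3. The same holds for JR and the expected average load.

*Proof.* Theorem 24 shows that 1 implies 2, and 2 clearly implies 3. Theorem 22 shows that 3 implies $h\le64k(B+1)$. ∎

**Corollary 26 (Grids).** Let $C=\{0,1/G,\dots,1\}^d$, and allow all closed convex regions. If $n=\Omega(k^4d\log(G+1))$, then $k^{\mathcal O(d^3\log^2(d+1))}$ Meet queries per voter suffice in expectation for the core and EJR+.

*Proof.* Apply Theorem 24(a) with $h\le2^d$ and $m=(G+1)^d$. ∎

Every sufficiently fine grid contains a copy of the set $Y$ from Theorem 23, which gives the lower bound in the second row of Table 1.

**Corollary 27 (The whole issue space).** Let $C=[0,1]^d$. Let the regions be polyhedra given by any number of weak linear inequalities with integer coefficients of at most $b$ bits. If $n=\Omega(k^4d^2b)$, then $\mathcal O_d(k^{4d+4})$ yes/no queries per voter suffice in expectation for the core and EJR+. For $d\ge3$ and large $k$, and for $b$ and $n$ sufficiently large in terms of $d$ and $k$, zero-error JR needs $\Omega_d(k^{\lfloor(d-1)/2\rfloor})$.

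*Proof.* There are $2^{\mathcal O(db)}$ admissible hyperplanes, and points in the same face of their arrangement are twins. An arrangement of $F$ hyperplanes has at most $(2F+1)^d$ faces, so $\ln m=\mathcal O(d^2b)$. Apply Theorem 24(b) with $h\le d+1$.

For the lower bound, place a rational copy of $Y$ in the cube. The hulls of its subsets are admissible once $b$ is large enough, so Theorem 23 applies. ∎

On $m$ candidates in convex position we have $h=m$, and Theorem 22 forces a load linear in $m$ for fixed $k$. This obstacle disappears if compromises may be elected.

**Corollary 28 (Electing compromises).** Let $C_0\subset\mathbb R^d$ be any list of $m_0\ge2$ candidates, let voters have arbitrary closed convex regions, and let $n=\Omega(k^4d^2\log m_0)$. With $\mathcal O_d(k^{4d+4})$ yes/no queries per voter in expectation, one can find $k$ points of $\operatorname{conv}C_0$ that meet the core condition for every $T\subseteq C_0$ and the EJR+ condition for every unelected $c\in C_0$.

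*Proof.* Let $C=\operatorname{conv}C_0$, and let each voter answer for the smaller region $\operatorname{conv}(A^*(v)\cap C_0)$. Such a region is a union of simplices spanned by $C_0$. There are at most $m_0^{d+1}$ of these simplices, each cut out by at most $2d+1$ halfspaces. Counting faces as above gives $\ln m=\mathcal O(d^2\log m_0)$.

Apply Theorem 24(b). Restoring the original regions leaves all approvals in $C_0$ unchanged and can only increase the number of winners a voter approves. Both conditions are therefore preserved. ∎

**Remark 29 (The electorate must grow with $m$).** Suppose that all voters approve only one common candidate, chosen uniformly from $m$. JR forces this candidate to be elected, which takes at least $\log_2(m/k)$ queries in total in expectation. A load independent of $m$ therefore requires $n$ to grow at least logarithmically in $m$, as it does in Theorem 24.

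## 7 Conclusion

Convex ballots cannot be learned from a few queries, yet in large electorates a core committee can be found and certified from a few queries whenever the candidate set has a small Helly number. For finite candidate sets this condition is also necessary, already for JR. On the whole issue space, in fixed dimension $d\geq3$, the cost is polynomial in $k$ with an exponent of order $d$.

The bounds are too large for direct use, and several questions remain. What is the exact exponent on the cube, between $\lfloor(d-1)/2\rfloor$ and $4d+4$? In the plane, where Theorem 23 says nothing, is a load polylogarithmic in $k$ possible? For fixed $d$, can $k^{\mathcal O_d(\log h)}$ be replaced by a polynomial in both $h$ and $k$? Finally, our framework is randomised and questions the voters one after another. It would be useful to know whether a deterministic algorithm, or one with few rounds, can achieve the same bounds.

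## A Proof of Lemma 14

We use a version of Forster's transform [12], together with the margin argument used for point location in [17].

**Fact 30 ([17, Proposition 2.11]).** Let $x$ be a random non-zero vector in $\mathbb R^D$ with finite support. There are a subspace $E$ of some dimension $j\ge1$ with $\Pr[x\in E]\ge j/D$, and an invertible linear map $T:E\to E$, such that $\tilde x=Tx/\|Tx\|$ satisfies
$$\mathbb E\big[\langle w,\tilde x\rangle^2\mid x\in E\big]\ge\frac1{2j}\qquad\text{for every unit vector }w\in E.$$

*Proof of Lemma 14.* Normalise $\sigma$, identify each point $y\in\mathbb R^d$ with $x=(y,1)\in\mathbb R^D$, and apply Fact 30.

By a volume comparison, a maximal $1/(4\sqrt D)$-separated subset of the unit sphere of $E$ has at most $(1+8\sqrt D)^j\le(9\sqrt D)^D$ points. Its nearest-point cells have diameter at most $1/(2\sqrt D)$. Group the points $x\in E$ by the cell containing $\tilde x$, and put the points outside $E$ in one further part.

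Fix a closed halfspace. For $x\in E$, membership in it has the form $\langle w,\tilde x\rangle\ge0$, where $w\in E$ is zero or a unit vector. If $w=0$, no part inside $E$ is split. Otherwise, since $|\langle w,\tilde x\rangle|\le1$,
$$\Pr\Big[|\langle w,\tilde x\rangle|>\frac1{2\sqrt D}\ \Big|\ x\in E\Big]\ge\frac1{2j}-\frac1{4D}\ge\frac1{4j}.$$
By the diameter bound, the part containing such a point is not split. In both cases the unsplit parts carry at least a $1/(4D)$ fraction of the mass.

Now repeat the construction inside every part, for $\lceil4D\ln(2D)\rceil$ levels in total. Subsets of unsplit parts are unsplit. For any fixed halfspace, the split mass therefore shrinks by a factor of $1-1/(4D)$ or better at each level, and ends at no more than $1/(2D)$. The number of parts is at most
$$\big((9\sqrt D)^D+1\big)^{\lceil4D\ln(2D)\rceil}=2^{\mathcal O(D^2\log^2D)}. \qquad ∎$$

## B Weighted Containers

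We derive Fact 17 from the uniform case. For each subset of $Y$ cut out by a closed halfspace, fix such a halfspace with no point of $Y$ on its boundary. Replace each $y\in Y$ by $\lceil|Y|\mu(y)\rceil$ distinct copies, placed so close to $y$ that they lie on the same side as $y$ of every fixed halfspace.

There are at most $2|Y|$ copies. Take containers with error $\eta/2$ for the uniform distribution on them. The container $F'$ for a fixed halfspace $H$ then has at most $\eta|Y|$ copies outside $H$.

Let $F$ be the set of points of $Y$ all of whose copies lie in $F'$. Then $H\cap Y\subseteq F$. Each $y\in F\setminus H$ accounts for at least $|Y|\mu(y)$ copies in $F'\setminus H$, so $\mu(F\setminus H)\le\eta$. ∎
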